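# SPATIAL ADAPTIVITY OF NON-CONVEX SECOND-ORDER TV DENOISING WITH EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex total variation model of Jung, Jeong and Yun on a periodic $N\times N$ grid, keeping only its Hessian term, with exponent $1/2$ and weight $\log^2N$. The noise is independent, and may be impulsive, Gaussian, heavy-tailed, or a Gaussian and salt-and-pepper mixture. For every image, with high probability, the error in every window is at most one plus the error of the best admissible affine fit in the doubled window, up to logarithmic factors. This holds for all global minimizers and for the output of a polynomial-time descent algorithm. Under Gaussian noise the property fails by a power of $N$ for every other exponent in $(0,1]$, whatever the weight. With the same $\ell_1$ fidelity, it also fails by a power of $N$ for every convex, even, translation-invariant regularizer that has a fixed stencil and ignores constants.

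## 1. Introduction

Impulse noise replaces some pixel values by unrelated ones. Variational methods handle it through an $\ell_1$ data term [14], usually together with total variation (TV). TV keeps edges but restores smooth shading poorly, while convex higher-order penalties have the opposite weakness. Jung, Jeong and Yun [9], following [16], sought both advantages from non-convex powers of the gradient and the Hessian. Their NCTV$\ell_1$ model outperformed TV$\ell_1$ on four test images with a single set of parameters. Their theorem, however, concerns stationarity and gives no error bound. Related theory describes the structure of minimizers [15] and the continuum limit [7].

We ask whether such a model can really be accurate near edges and in smooth regions at once, and whether it has to be non-convex for this.

For convex penalties, a good deal is known. Planar TV with a universal weight is nearly minimax for bounded variation and for Hölder smoothness up to one [8, 19]. Higher-order penalties reach faster global rates when the weight is tuned to the class [18]. Robust losses are treated in [13], and elementwise bounds for planar TV in [23]. Adaptation to the local smoothness is classically obtained by procedures that examine all scales explicitly, such as wavelet shrinkage [6] and bandwidth selection [12]. In one dimension, the non-convex Potts penalty adapts to unknown smoothness [3].

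We prove three results.

* With exponent $1/2$ and no first-order term, NCTV$\ell_1$ satisfies an oracle inequality in all windows simultaneously. An image with this guarantee is computable in polynomial time (Theorem 3.1).
* Under Gaussian noise, a convex, even regularizer with a fixed stencil that ignores constants either loses texture of polylogarithmic period, or has mean squared error at least $N^{-1-o(1)}$ on some linear ramp (Theorem 4.1). The non-convex model keeps the texture and has error at most $N^{-2+o(1)}$ on the ramp.
* Under Gaussian noise, no other exponent in $(0,1]$ of the Hessian penalty satisfies the oracle inequality (Theorem 5.1).

The resulting rates are familiar from multiscale methods. The new point is that an energy with a $3\times3$ stencil attains them, and that convexity prevents this.

Throughout, $\Omega=(\mathbb Z/N\mathbb Z)^2$, where $N$ is a sufficiently large power of two. We put $L=\log N$ and $U=[0,1]^\Omega$. We write $Q(z,\rho)=\{x:|x-z|_\infty\le\rho\}$, and $\|v\|_{p,A}$ is the $\ell_p$ norm over $A$, without normalization. Constants $c,C>0$, and the required size of $N$, depend only on the parameters $\kappa,\sigma,r,q$ below.

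## 2. NCTV$\ell_1$ model and local error

Let $\nabla^2u=(u_{xx},u_{yy},u_{xy})$, with centered pure differences and the forward mixed difference. Using the Euclidean norm, set
$$R_q(u;A)=\sum_{x\in A}|\nabla^2u(x)|^q,\qquad R_q(u)=R_q(u;\Omega),\qquad R=R_{1/2}.$$
The model of [9] with first-order weight zero is
$$\min_{u\in U}\ E(u)=\lambda R_q(u)+\|u-b\|_1. \tag{1}$$
Except in Section 5, we take $q=1/2$ and $\lambda=L^2$.

Let $f\in U$ be the clean image and put $F_x(t)=|t-b_x|-|f_x-b_x|$. We assume that the $b_x$ are independent and that, for some $p\in[1,2]$ and $\kappa\in(0,1]$,
$$\kappa|t-f_x|^p\le \mathbb EF_x(t)\le\kappa^{-1}|t-f_x|^p\qquad(t\in[0,1],\ x\in\Omega). \tag{2}$$

This holds with $p=1$ for random-valued impulse noise of density below $1/2$, and for symmetric salt-and-pepper noise of any density below $1$. It holds with $p=2$ for Gaussian, Laplace or Cauchy noise, also when followed by such salt-and-pepper noise, since $|t|+|t-1|$ is constant on $[0,1]$.

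A *window* is a square $Q(z,\rho)$ with integer radius $1\le\rho\le N/16$. An affine function is *admissible* for it if its values on $Q(z,2\rho)$ lie in $[0,1]$. Define
$$B_p(z,\rho)=\min_{a\text{ admissible}}\|f-a\|_{p,Q(z,2\rho)}^p .$$

To compare models we use Gaussian noise of fixed variance $\sigma^2>0$. For $K\ge1$, an estimator $\hat u$ is called *$K$-adaptive* if, under this noise,
$$\mathbb E\|\hat u-f\|_{2,Q(z,\rho)}^2\le K\,(1+B_2(z,\rho))\quad\text{for all }f\in U\text{ and all windows.} \tag{3}$$

We will use the planar Sobolev–Poincaré inequality [1, Chapter 3], applied to pixelwise constant functions. If $A$ is a rectangle with side ratio at most $3$ and $m$ is a median of $v$ on $A$, then
$$\|v-m\|_{2,A}\le C\,\mathrm{TV}(v;A),\qquad \mathrm{TV}(v;A)=\sum_{x,y\in A\text{ adjacent}}|v(x)-v(y)|. \tag{4}$$

**Proposition 2.1.** *Let $\hat u$ be $K$-adaptive.*

(a) *Suppose that on $Q(z,d)$, $d\ge2$, the image $f$ is sampled from a function of $x/N$ with $C^\alpha$ norm at most one, where $0<\alpha\le2$. Let $\rho=\lfloor\min(d/2,N^{\alpha/(\alpha+1)})\rfloor$. The mean squared error per pixel on $Q(z,\rho)$ is at most $CK(d^{-2}+N^{-2\alpha/(\alpha+1)})$.*

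(b) *For every $f\in U$, $\ \mathbb E\|\hat u-f\|_2^2\le CKL\,(1+\mathrm{TV}(f;\Omega))$.*

*Proof.* If $a$ is affine and $|f-a|\le\delta$ on $Q(z,2\rho)$, then $(a+\delta)/(1+2\delta)$ is admissible. Hence
$$B_2(z,\rho)\le C\rho^2\delta^2. \tag{5}$$
Taking $\delta=C(\rho/N)^\alpha$ proves (a).

For (b), tile $\Omega$ by dyadic squares of side $N/16$. Split a square of side $\rho>1$ and corner $z$ into four whenever $\mathrm{TV}(f;Q(z,2\rho))>1$, and repeat. At each scale at most $C\,\mathrm{TV}(f;\Omega)$ squares are split. Every final square has $B_2\le C$, by (4) or because $\rho=1$. Now sum (3) over the final squares. ∎

Part (a) assumes nothing outside $Q(z,d)$, so the edges may have any shape. For polylogarithmic $K$, the proposition gives the minimax rates for all Hölder classes with $\alpha\le2$ [20] and for the class $\mathrm{TV}\le N$ [19], up to logarithms.

## 3. Flattening algorithm for NCTV$\ell_1$

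In this section we describe a descent method with large moves, in the spirit of [2]. A move makes the image affine on a square. A sharp cut and a smooth cutoff would both be too expensive for $R$, so we join the two parts by multilevel finite elements; compare [17].

Place the origin at a pixel $z$, extend $u$ periodically, and write $|x|=|x|_\infty$ for pixels. The *nodes of level $j$* are the points of $2^j\mathbb Z^2$. Triangulate this grid by parallel diagonals. Let $V_j$ be the continuous piecewise affine functions on this mesh, restricted to $\mathbb Z^2$, and let $\phi_{j,y}\in V_j$ be the hat function at the node $y$. Then $V_{j+1}\subset V_j$, and $V_0$ contains all images.

The Hessian of $\phi_{j,y}$ is $O(2^{-j})$ on $O(2^j)$ pixels and vanishes elsewhere. Therefore
$$R_q(t\phi_{j,y})\le C\,2^{j(1-2q)}(2^j|t|)^q. \tag{6}$$
Since $2^j|t|\asymp\|t\phi_{j,y}\|_2$, the exponent $1/2$ treats all scales alike.

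Let $A_ju\in V_j$ take at each node $y$ the mean of $u$ over $Q(y,2^j-1)$. Then $A_0u=u$, and $A_j$ preserves affine functions.

Given $H=2^J$, an integer $s\ge4H$ and an affine function $a$, put $s_j=s+H-2^j$ and $u_{J+1}=a$. For $j=J,\dots,0$, define $u_j\in V_j$ by its nodal values
$$u_j(y)=\begin{cases}u_{j+1}(y),&|y|\le s_j,\\ A_ju(y),&|y|>s_j.\end{cases} \tag{7}$$
The *flattened image* $u'$ equals $u_0$ on $Q(z,s+H)$ and $u$ elsewhere. Only convex combinations occur in (7). Thus $u'\in U$ if $u\in U$ and $0\le a\le1$ on $Q(z,s)$.

For each window with $\rho\ge L^3$, we allow the moves with the following parameters:

* $a=a_{z,\rho}$ is a fixed admissible minimizer of $\|a-b\|_{1,Q(z,2\rho)}$;
* $H$ is the power of two in $[\rho/L^3,\,2\rho/L^3)$;
* $s=\rho+7Hi+4H$, where $0\le i<\lfloor\rho/(7H)\rfloor$.

We call $u\in U$ *stable* if no allowed move lowers $E$ by more than $1$. Every global minimizer is stable.

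> **Algorithm 1** Flattening
>
> 1. Take any $u\in U$, for example the output of the reweighted algorithm of [9].
> 2. While some allowed move gives $E(u')<E(u)-1$, replace $u$ by $u'$.

There are at most $N^3L^3$ moves, and each $a_{z,\rho}$ is found by linear programming. Since $E$ varies by at most $C\lambda N^2$ on $U$, the algorithm reaches a stable image in polynomially many arithmetic operations.

**Theorem 3.1.** *Let $q=1/2$, $\lambda=L^2$ and $f\in U$, and assume (2). With probability at least $1-N^{-10}$, every stable image $u$ satisfies*
$$\|u-f\|_{p,Q(z,\rho)}^p\le C\big(L\,B_p(z,\rho)+L^7\big) \tag{8}$$
*in every window. In particular, both global minimization of (1) and Algorithm 1 are $CL^7$-adaptive.*

The proof uses three lemmas. The first is a Poincaré inequality whose constant does not depend on the scale.

**Lemma 3.2.** *Let $A$ be a rectangle whose sides are at least $2$ and differ by at most $1$. For every $u$ there is an affine $a$ with $\|u-a\|_{2,A}\le C\,R(u;A)^2$.*

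*Proof.* Let $g_i$ be the forward difference of $u$ in direction $i$, defined on the rectangle of such edges of $A$. Let $m_i$ be its median, and put
$$G_i=\operatorname{sgn}(g_i-m_i)\,|g_i-m_i|^{1/2}.$$
Then $G_i$ has median zero and $|G_i(x)-G_i(y)|\le\sqrt2\,|g_i(x)-g_i(y)|^{1/2}$. Differences of $g_i$ between neighbors are components of $\nabla^2u$ on $A$. So (4) gives
$$\|g_i-m_i\|_1=\|G_i\|_2^2\le C\,R(u;A)^2.$$
Apply (4) once more, to $u-m_1x_1-m_2x_2$. ∎

Next we bound the fluctuation $Z_Q(u)=\sum_{x\in Q}\big(F_x(u_x)-\mathbb EF_x(u_x)\big)$. Estimating multiscale coefficients by a Poincaré inequality is the method used for TV in [5].

**Lemma 3.3.** *With probability at least $1-N^{-10}$, all squares $Q$ of side between $2$ and $N/2$ and all $u\in[-1,2]^\Omega$ satisfy*
$$|Z_Q(u)|\le C\sqrt L\,\big(t+(LMt)^{2/3}\big),\qquad t=1+\|u-f\|_{2,Q},\quad M=1+R(u;Q). \tag{9}$$

*Proof.* Divide $Q$ recursively into four rectangles, halving both sides as evenly as possible, as long as both are at least $4$. To a divided rectangle $A$ assign the functions supported in $A$ that are affine on each child and orthogonal to the affine functions on $A$. To an undivided one assign all functions on $A$ orthogonal to the affine ones.

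These spaces have bounded dimension and are mutually orthogonal. Together with the affine functions on $Q$, they span $\mathbb R^Q$. Choose an orthonormal basis $\{\psi\}$ accordingly. There are $O(L)$ generations, each consisting of disjoint rectangles. Omitting the three affine basis vectors, Lemma 3.2 gives
$$\sum_\psi|\langle u,\psi\rangle|^{1/2}\le CL\,R(u;Q).$$

Fix $t,M\ge1$, and let $\mathcal K$ be the set of $u$ with $\|u-f\|_{2,Q}\le t$ and $R(u;Q)\le M$. If it is nonempty, fix $u^0\in\mathcal K$. Hölder's inequality $\sum|c_i|\le(\sum|c_i|^{1/2})^{2/3}(\sum c_i^2)^{1/3}$ shows that, over the whole basis,
$$\sum_\psi|\langle u-u^0,\psi\rangle|\le C\big(t+(LMt)^{2/3}\big)\qquad(u\in\mathcal K).$$

Each $F_x$ is $1$-Lipschitz and vanishes at $f_x$. Let $\tau_x$, $x\in Q$, be independent random signs. Symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12] give, for moments of order $k\ge1$,
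$$\Big\|\sup_{\mathcal K}|Z_Q|\Big\|_{L^k}\le4\,\Big\|\sup_{\mathcal K}|\langle\tau,u-f\rangle|\Big\|_{L^k}.$$
Take $k=\lceil20L\rceil$. By Khintchine's inequality, $\max_\psi|\langle\tau,\psi\rangle|$ has $L^k$ norm at most $C\sqrt L$, and $\langle\tau,u^0-f\rangle$ has $L^k$ norm at most $Ct\sqrt L$.

Markov's inequality now gives the bound in (9) on $\mathcal K$, except with probability $N^{-20}$. A union bound over the squares and the $O(L^2)$ relevant dyadic pairs $(t,M)$ completes the proof. ∎

**Lemma 3.4.** *Consider an allowed move. Put $v=u-a$, $\Gamma=\{s-H\le|x|\le s+H\}$ and $\Gamma^*=\{s-3H\le|x|\le s+3H\}$. Then $u'=a$ for $|x|\le s-H$, and $u'=u$ for $|x|\ge s+H$. Moreover,*
$$\|u'-a\|_{p,\Gamma}^p+\lambda R(u';\Gamma)\le CL\big(\|v\|_{p,\Gamma^*}^p+\lambda R(u;\Gamma^*)\big)+CL^7. \tag{10}$$

*Proof.* A node $y$ of level $j<J$ is either a node of level $j+1$ or the midpoint of an edge joining two such nodes, each at distance $2^j$. If $|y|>s_j$, these nodes have norm greater than $s_{j+1}$, so $u_{j+1}(y)=A_{j+1}u(y)$. With $d_{j,y}=(A_ju-A_{j+1}u)(y)$, we obtain
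$$u_0-a=\sum_{|y|>s}A_Jv(y)\,\phi_{J,y}+\sum_{j<J}\sum_{|y|>s_j}d_{j,y}\,\phi_{j,y}. \tag{11}$$
All these hats vanish for $|x|\le s-H$. Also $s_0=s+H-1$ and $A_0u=u$. This proves the first assertions.

Unwinding (7), $u'(x)-a(x)$ is a convex combination of zero and of means $A_jv(y)$ with $|y-x|<2^j$. Hence
$$|u'(x)-a(x)|^p\le C\sum_{j\le J}4^{-j}\,\|v\|^p_{p,Q(x,2^{j+1})}.$$
Summing over $\Gamma$ bounds the first term of (10).

For the second term we apply subadditivity of $R$ to (11). Only nodes of level $j$ within distance $2^j$ of $\Gamma$ contribute.

For $j<J$, the coefficient $d_{j,y}$ vanishes on affine functions and depends only on $Q(y,3\cdot2^j)\subset\Gamma^*$. Cauchy–Schwarz and Lemma 3.2 give
$$2^j|d_{j,y}|\le C\,R(u;Q(y,3\cdot2^j))^2.$$
By (6) and bounded overlap, each such level contributes at most $C\lambda R(u;\Gamma^*)$.

At level $J$ there are $O(L^3)$ relevant nodes. Put $t_y=\|v\|_{p,Q(y,H-1)}$. Since $p\le2$, we have $H|A_Jv(y)|\le t_y$. By (6), the node contributes at most
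$$C\lambda t_y^{1/2}\le C(\lambda^2+t_y^p).$$
The sum over these nodes is at most $C(L^7+\|v\|^p_{p,\Gamma^*})$. ∎

*Proof of Theorem 3.1.* We work on the event of Lemma 3.3. Define
$$\mu_u(A)=\|u-f\|_{p,A}^p+\lambda R(u;A),\qquad E_Q(u)=\sum_{x\in Q}F_x(u_x)+\lambda R(u;Q).$$
Young's inequality turns (9) into
$$|Z_Q(u)|\le\tfrac\kappa2\|u-f\|_{2,Q}^2+CL^{7/4}(1+R(u;Q)).$$
If $0\le u\le1$ on $Q$, then $|u-f|^2\le|u-f|^p$ there. Since $\lambda=L^2$, assumption (2) yields
$$\tfrac\kappa2\,\mu_u(Q)-\lambda\le E_Q(u)\le\tfrac2\kappa\,\mu_u(Q)+\lambda. \tag{12}$$

If $\rho<L^3$, the window has $O(L^6)$ pixels and (8) is trivial. Let $\rho\ge L^3$ and write $B=B_p(z,\rho)$.

An admissible affine function, extended by one pixel, takes values in $[-1,2]$ and has zero Hessian on $Q(z,2\rho)$. Applying (12) to $a=a_{z,\rho}$ and to the function attaining $B$ gives
$$\|a-f\|^p_{p,Q(z,2\rho)}\le C(B+\lambda). \tag{13}$$

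Let $u$ be stable. Put $m=\lfloor\rho/(7H)\rfloor\ge L^3/15$ and $\mu_i=\mu_u(Q(z,\rho+7Hi))$. Consider the $i$th move, and let $Q=Q(z,s+H)$.

Outside $Q$, the images $u$ and $u'$ have the same values and the same Hessians. Thus $E_Q(u)\le E_Q(u')+1$, and (12) gives
$$\mu_i\le\mu_u(Q)\le C(\mu_{u'}(Q)+\lambda).$$
On $Q\setminus\Gamma$ we have $u'=a$ and $\nabla^2u'=0$. Also $\mu_u(\Gamma^*)\le\mu_{i+1}-\mu_i$. So (10) and (13) imply
$$\mu_i\le C_1L(\mu_{i+1}-\mu_i)+D,\qquad D=C(LB+L^7).$$

We finish by Widman's hole-filling argument [22]. With $\theta=C_1L/(1+C_1L)$, the last inequality reads $\mu_i-D\le\theta(\mu_{i+1}-D)$. Therefore
$$\mu_0\le D+\theta^m\mu_m\le D+Ce^{-cL^2}\lambda N^2\le D+1,$$
which proves (8). The exceptional event adds at most $N^{-8}$ to the expectation in (3). ∎

## 4. Lower bound for convex models

Fix $r\ge1$, let $S=\{0,\dots,r\}^2$, and write $u[x]=(u(x+y))_{y\in S}$ for a patch. We compare (1) with all models
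$$\min_{u\in U}\ \sum_{x\in\Omega}\Phi(u[x])+\|u-b\|_1, \tag{14}$$
where $\Phi:\mathbb R^S\to[0,\infty)$ is convex and even, $\Phi(0)=0$, and $\Phi$ is unchanged when a constant is added to the patch.

The function $\Phi$ may depend on $N$ in any way. The class contains TV, Huber-TV, higher-order TV, Hessian–Schatten norms [11], even convex potentials of zero-mean filters supported in $S$, and all their weighted sums. Below, $\hat u$ is any measurable choice of minimizer.

Let $W=[-N/4,N/4)^2$ and $W'=Q(0,N/16)$. For a power of two $w$, let $f^w$ equal $1/2$ on $W$ and the chessboard $\frac12+\frac14(-1)^{\lfloor x_1/w\rfloor+\lfloor x_2/w\rfloor}$ elsewhere. For $\xi\in[0,\frac12]^2$, let $f_\xi\in U$ be any images with
$$f_\xi(x)=\tfrac12+\xi\cdot x/N\quad\text{on }W.$$

**Theorem 4.1.** *Let the noise be Gaussian with variance $\sigma^2$, and let $2r+2\le w\le N^{1/(14r)}$. There are $c_1,c_2>0$, depending only on $r$ and $\sigma$, such that every model (14) satisfies at least one of the following.*

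(i) *For all data, every minimizer $u$ has $\|u-f^w\|_2^2>c_1N^2$.*

(ii) *For some $\xi$, the clean image $f_\xi$ gives $\mathbb E\|\hat u-f_\xi\|_{2,W'}^2\ge c_2Nw^{-14r}$.*

*Proof.* Assume that both fail.

**Step 1: the subgradients of $\Phi$ are bounded near constants.** Let $u$ be a minimizer violating (i). Comparison with a constant image gives $\sum_x\Phi(u[x])\le N^2$.

Consider the frequencies $k=\frac\pi w(j_1,j_2)$ with $j_i\in\{1,3,\dots,2r+1\}$. The normalized Fourier coefficient of $f^w$ at $k$ has modulus
$$\tfrac3{16}\prod_{i=1}^2\Big(w\sin\frac{\pi j_i}{2w}\Big)^{-1}\ge c.$$
If $c_1$ is small, the same coefficients of $u$ have modulus at least $c/2$.

For a unit vector $a\in\mathbb R^S$, Lagrange interpolation in each variable shows that $|\sum_ya_ye^{ik\cdot y}|\ge cw^{-2r}$ at one of these frequencies. Taking the corresponding Fourier coefficient of $x\mapsto\langle a,u[x]\rangle$, we get
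$$N^{-2}\sum_x|\langle a,u[x]\rangle|\ge cw^{-2r}. \tag{15}$$

Suppose $\Phi(v_0)>1$. Separating $v_0$ from the symmetric convex set $\{\Phi\le1\}$ gives a unit vector $a$ such that $|\langle a,v\rangle|\le\|v_0\|_2(1+\Phi(v))$ for all $v$. Then (15) forces $\|v_0\|_2\ge cw^{-2r}$.

Hence $\Phi\le1$ on the ball of radius $2/\Lambda$, where $\Lambda=Cw^{2r}\ge1$. At patches within distance $1/\Lambda$ of a constant, all subgradients of $\Phi$ therefore have norm at most $\Lambda$.

**Step 2: the dual variables.** For data $b=f_\xi+\varepsilon$, put $v=\hat u-f_\xi$. Optimality gives $\zeta_x\in\partial\Phi(\hat u[x])$ and $g_x\in\partial|\cdot|(\varepsilon_x-v_x)$ with
$$\sum_x\langle\zeta_x,\omega[x]\rangle=\langle g,\omega\rangle \tag{16}$$
for every image $\omega$ supported in $\{0<\hat u<1\}$.

The vector $g$ is a subgradient of the optimal value of (14), which is a convex function of $b$. For almost every $b$, it is thus unique and common to all minimizers. We claim that
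$$\mathbb E|g_x-\operatorname{sgn}\varepsilon_x|\le C\,\mathbb E|v_x|. \tag{17}$$

Replace $b_x$ by an independent copy conditioned to exceed $1$, and let $u^+$ be the resulting minimizer. If $b_x>u_x^+$, the two energies differ by a constant near $u^+$. By convexity, $u^+$ is then a minimizer for $b$, so $g_x=1$. As $u^+$ is independent of $\varepsilon_x$,
$$\mathbb P(\varepsilon_x>0,\ g_x\ne1)\le C\,\mathbb E|u_x^+-f_\xi(x)|\le C\,\mathbb E|v_x|/\mathbb P(b_x>1).$$
The other sign is symmetric, and (17) follows.

**Step 3: choice of a square and of the noise.** For a large constant $C_2$, put
$$T=\lceil C_2\Lambda\rceil,\qquad \delta=\frac1{4TN},\qquad h=\big\lceil\sqrt{C_2/\delta}\,\big\rceil,\qquad \eta=\frac1{C_2\Lambda}.$$
The bound on $w$ ensures that $\Lambda=o(h)$ and $h=o(N)$. Restrict $\xi$ to the grid $\frac1{4T}\{0,\dots,T+1\}^2$, and use the same noise for all $\xi$. Let $M=\max_\xi\mathbb E\|v^\xi\|_{2,W'}^2$.

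By averaging, some square $Q=Q(z,2h)\subset W'$ satisfies
$$\sum_\xi\mathbb E\|v^\xi\|_{2,Q}^2\le CT^2M(h/N)^2.$$
Call $\varepsilon$ *good* if, for all grid values $\xi$,
$$\|v^\xi\|_{2,Q}\le\eta,\qquad\|g^\xi-\operatorname{sgn}\varepsilon\|_{1,Q}\le\eta h.$$
By (17), Cauchy–Schwarz and Markov's inequality, this fails with probability at most
$$C\eta^{-1}T^2\sqrt M\,h/N\le C_3\,(M\Lambda^7/N)^{1/2},$$
where $C_3$ depends on $C_2$. Since (ii) fails, we can make this probability as small as we wish by choosing $c_2$ after $C_2$.

Fix a nonzero smooth function $\psi$ supported in $[-1,1]^2$, and let $\varphi(x)=h^{-1}\psi((x-z)/h)$. Then $\|\varphi\|_2\asymp1$. The likelihood ratio of $\varepsilon+\varphi$ to $\varepsilon$ has second moment $\exp(\|\varphi\|_2^2/\sigma^2)\le C$. So $\varepsilon+\varphi$ is also good with probability close to one.

Finally,
$$Y=\langle\operatorname{sgn}(\varepsilon+\varphi)-\operatorname{sgn}\varepsilon,\varphi\rangle$$
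is a sum of independent nonnegative terms, with mean $\asymp1$ and variance $O(1/h)$. We can therefore fix $\varepsilon$ such that both $\varepsilon$ and $\varepsilon+\varphi$ are good and $c_3\le Y\le C$. A tilde marks objects belonging to the noise $\varepsilon+\varphi$. The constants in the rest of the proof do not depend on $C_2$.

**Step 4: comparison of fluxes.** All these minimizers lie strictly between $0$ and $1$ on $Q$. By Step 1, $\|\zeta_x\|_2\le\Lambda$ on $Q(z,h+r)$.

Define the flux $P_x=\sum_{y\in S}\zeta_{x,y}\,y\in\mathbb R^2$. Since $\zeta_x$ is orthogonal to constants, its pairing with an affine patch of gradient $\gamma$ is $\gamma\cdot P_x$.

We localize the monotonicity of $\partial\Phi$, a device familiar from homogenization [21]. Let $0\le\chi\le C$ be $(C/h)$-Lipschitz and supported in $Q(z,h)$. For an interior grid point $\xi$, put $\xi'=\xi\pm e_i/(4T)$ and $d=v^{\xi'}-\tilde v^\xi$. The two minimizers differ by $\pm\delta x_i+d$ on $W$, so
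$$0\le\pm\delta\sum_x\chi(x)(P_x^{\xi'}-\tilde P_x^\xi)_i+\sum_x\chi(x)\langle\zeta_x^{\xi'}-\tilde\zeta_x^\xi,d[x]\rangle .$$

Replacing $\chi(x)d[x]$ by $(\chi d)[x]$ changes the last sum by at most $C\Lambda\|d\|_{1,Q}/h\le C\Lambda\eta\le C$. By (16), the new sum equals $\langle g^{\xi'}-\tilde g^\xi,\chi d\rangle$.

Monotonicity of $\partial|\cdot|$ gives $(g^{\xi'}-\tilde g^\xi)(d+\varphi)\le0$ pointwise. The new sum is thus at most
$$C\sum_x|\varphi|\,|g^{\xi'}-\tilde g^\xi|\le C(Y+\eta)\le C.$$
Consequently,
$$\pm\sum_x\chi(x)(\tilde P_x^\xi-P_x^{\xi'})_i\le C/\delta. \tag{18}$$

**Step 5: the contradiction.** For large $C_2$, goodness gives $\langle\tilde g^\xi-g^\xi,\varphi\rangle\ge Y-C\eta\ge c_3/2$. Let $\chi_i^\pm$ be the positive and negative parts of $(\partial_i\psi)((x-z)/h)$. By (16) and Taylor's formula,
$$\langle\tilde g^\xi-g^\xi,\varphi\rangle=h^{-2}\sum_{i=1}^2\sum_x(\chi_i^+-\chi_i^-)(\tilde P_x^\xi-P_x^\xi)_i+O(\Lambda/h).$$

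Put $J_i^\pm(\xi)=h^{-2}\sum_x\chi_i^\pm(x)(P_x^\xi)_i$, so that $|J_i^\pm|\le C\Lambda$. Applying (18) to $\chi_i^\pm$ with the matching sign yields
$$\frac{c_3}2\le\sum_{i=1}^2\Big[J_i^+\big(\xi+\tfrac{e_i}{4T}\big)-J_i^+(\xi)+J_i^-(\xi)-J_i^-\big(\xi-\tfrac{e_i}{4T}\big)\Big]+\frac C{\delta h^2}+\frac{C\Lambda}h .$$
Average over the $T^2$ interior grid points. The brackets telescope and contribute at most $C\Lambda/T$. Hence $c_3/2\le C/C_2+o(1)$, which is false for large $C_2$ and $N$. ∎

**Corollary 4.2.** *No model (14) is $K$-adaptive with $K\le N^{1/(14r+2)}$.*

*Proof.* We have $\mathrm{TV}(f^w;\Omega)\le CN^2/w$. If the model is $K$-adaptive, Proposition 2.1(b) excludes (i) for some $w\asymp KL$. Since $B_2=0$ for the window $W'$, (ii) and (3) give $K\ge cN(KL)^{-14r}$. This is impossible in the stated range. ∎

The gap remains if the convex model is tuned to a scene known up to the slope $\xi$. Take $w\asymp L^9$, and let $f_\xi$ show the chessboard outside $W$. For every $\xi$, model (1) has mean squared error $O(1/L)$ on the whole image and $O(L^7N^{-2})$ on $W'$. Every model (14) has, for some $\xi$, either mean squared error at least $c_1$ on the whole image or at least $cL^{-126r}N^{-1}$ on $W'$.

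## 5. Other exponents

We now show that the choice suggested by (6) is forced.

**Theorem 5.1.** *Let $q\in(0,1]$ with $q\ne1/2$. There is $\gamma>0$ such that, for all large $N$ and every $\lambda\ge0$, no measurable choice of global minimizer of (1) is $N^\gamma$-adaptive.*

*Proof.* Suppose that $\hat u$ is $K$-adaptive, where $K=N^\gamma$ and $\gamma$ is small.

First take $f\equiv\frac12$, so that $\mathbb E\|\hat u-f\|_2^2\le CK$. Let $h=2^j\le N/4$, and choose $(N/2h)^2$ hats $\phi_{j,y}$ with disjoint supports. Adding $\theta h^{-1}\phi_{j,y}$ to $f$ lowers the data term by
$$\theta h^{-1}\langle\operatorname{sgn}\varepsilon,\phi_{j,y}\rangle$$
minus a nonnegative remainder of mean $O(\theta^2)$. For a small fixed $\theta$, Khintchine's inequality shows that the positive part of this gain has mean at least $c$.

Add exactly the hats with positive gain. If $\lambda h^{1-2q}$ is below a small constant $c_4$, then (6) gives $\mathbb E[E(f)-E(\hat u)]\ge c(N/h)^2$. On the other hand, $E(f)-E(\hat u)\le\|\hat u-f\|_1\le N\|\hat u-f\|_2$. Thus
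$$\lambda h^{1-2q}\le c_4\quad\Longrightarrow\quad K\ge cN^2h^{-4}. \tag{19}$$
Taking $h=1$ shows that $\lambda>c_4$.

*Case $q>1/2$.* As in Corollary 4.2, for some $w\asymp KL$ there is a minimizer $u$ whose normalized Fourier coefficient at $(\pi/w,\pi/w)$ has modulus at least $c$. Since $|\nabla^2u|\le C$, we obtain
$$R_q(u)\ge c\|u_{xx}\|_1\ge cN^2w^{-2}.$$
Comparison with a constant image gives $\lambda R_q(u)\le N^2$, so $\lambda\le Cw^2$. Then (19) applies with $h\asymp w^{2/(2q-1)}$, a contradiction for small $\gamma$.

*Case $q<1/2$.* Let $f=\frac12+\frac tN\cos(2\pi x_1/N)$, where $t=C_4K$ and $C_4$ is large. Cover $\Omega$ by windows of radius $\lfloor Nt^{-1/3}/16\rfloor$. By (3) and (5),
$$\mathbb E\|\hat u-f\|_2^2\le CKt^{2/3}\le t^2/32 .$$
We may thus fix data for which (9) holds and $\|\hat u-f\|_2^2\le t^2/16$.

At least half of the rows have squared error at most $t^2/(8N)$. Each row of $f$ has squared distance $t^2/(2N)$ from the constants. On these rows, $\hat u$ therefore oscillates by at least $ct/N$.

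The first differences along a row sum to zero, so $\sum|\hat u_{xx}|\ge ct/N^2$ on each such row. By subadditivity,
$$R_q(\hat u)\ge cN^{1-2q}.$$

Now compare $\hat u$ with the constant $\frac12$. Use (2) and (9) on four squares tiling $\Omega$, together with $R\le CR_q$ on $U$ and $\lambda>c_4$. For $M=1+R_q(\hat u)$ this gives
$$M\le Ct^2+C\sqrt L\,\big(t+(LMt)^{2/3}\big).$$
Hence $N^{1-2q}\le CM\le CL^{7/2}K^2$, again a contradiction for small $\gamma$. ∎

## 6. Conclusions

With exponent $1/2$ and one universal weight, the Hessian part of NCTV$\ell_1$ adapts to the local regularity of an arbitrary image. The guarantee is attained in polynomial time. Under Gaussian noise, every other exponent in $(0,1]$ and every convex model (14) loses a power of $N$.

The results are asymptotic, and we have not optimized the logarithms or the running time. Theorem 3.1 does not cover a positive first-order weight, or reweighting without flattening moves. For pure impulse noise it gives an error bound, but we do not claim that the bound is optimal. Theorem 4.1 does not apply to convex penalties of unbounded range, such as wavelet norms or total generalized variation [4].
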